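\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{Sym}}

\title{Short Proofs of Spectral Indistinguishability and\\
Learning-Curve Identifiability in Quadratic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang showed that two input laws can give a quadratic network the same
diagonal-anchored spectral data and yet produce loss curves whose largest
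gap has exact order $\varepsilon^r$, where $r$ is the length of a hidden
cycle. For Gaussian inputs and a rationally independent teacher, on the
other hand, the loss curve determines the initial predictor up to signs and,
under an excitation condition, the teacher too. We give shorter,
self-contained proofs of both results at full strength. For the first, one
differential inequality at complex coupling controls all training times,
and Cauchy's estimate extracts the exact leading coefficient from one
Picard step. For the second, the loss is a weighted Hessian of a
log-determinant, so that no paths or cycles need to be enumerated.
\end{abstract}

\section{Introduction}
A learner can be summarized by spectral data available before training or
by the loss recorded during training. \citet{yang2026} compared the
information in these two summaries for centered quadratic networks. That
paper does not single out one numbered statement as its main theorem. We
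take the main theorem to be the two-part result named in its title, and we
prove both parts.

The first part is spectral indistinguishability. The moment operators of
two explicit input laws are conjugate under an isometry that fixes all
diagonal matrices. Their loss curves nevertheless differ, by an amount of
order $\varepsilon^r$ with an explicit leading coefficient and a remainder
that is uniform in time. These are Theorems 3.1, 4.1 and 4.3 of
\citet{yang2026}, with the coefficient computed in Appendix A there. They
appear below as Theorems~\ref{thm:spectral} and \ref{thm:cycle}.

The second part is identifiability. A Gaussian loss curve determines the
initial predictor up to sign conjugation, and also an unknown teacher when
every coordinate is excited. These are Theorems 6.1 and 6.4 of
\citet{yang2026}, and Theorems~\ref{thm:inverse} and \ref{thm:blind} below.
Table~\ref{tab:comparison} lists the arguments that are replaced.

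\begin{table}[t]
\centering\small
\begin{tabular}{p{0.17\textwidth}p{0.41\textwidth}p{0.32\textwidth}}
\toprule
Step & Argument in \citet{yang2026} & Argument here\\
\midrule
Isometry & Edge sign flips and a cross-block permutation, checked block by
block. & A relabeling, altered on a subspace where both operators are the
identity.\\[2pt]
Uniformity in time & Invariant positive box, Lyapunov function, variational
propagator, induction on $r+2$ coupling derivatives. & One differential
inequality and Cauchy's estimate.\\[2pt]
Leading coefficient & Marked series recurrence, insertion recursion,
feedback induction, degree count for a kernel. & Parity removes the
feedback; then one Picard step and Cauchy's estimate.\\[2pt]
Identification & Closed-path expansion, low-degree coefficients,
Hamiltonian-cycle formula, chordless reduction, sign propagation. & The
derivatives of a log-determinant and of a matrix inverse.\\
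\bottomrule
\end{tabular}
\caption{The original and the present proofs, step by step.}
\label{tab:comparison}
\end{table}

\paragraph{Relation to existing theory.}
The statements and the construction are due to \citet{yang2026}, whose
proofs are the only earlier ones we know. We keep several short ingredients
of that paper and prove them again: the trigonometric densities, the parity
argument, the linear response of the auxiliary coordinates, and the
comparison of exponential rates, including the use of $2t_i$ and $3t_i$ for
an unknown teacher. The exponential change of variables in
Section~\ref{sec:coefficient} is used there for a different purpose, in the
initial-layer estimate of Lemma 5.2.

Sign switching is classical \citep{zaslavsky1982}, and the solution of the
Gaussian flow is well known; see \citet[Appendix B]{ye2021}. Our sign
recovery is a variant of the theorem that principal minors determine a
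symmetric matrix up to sign conjugation \citep{engel1980}. The formula for
the Hessian of a log-determinant is the familiar fact that Rayleigh
differences of a symmetric determinantal polynomial are squares; see
\citet{alahmadieh2021}. The observation that differentiating a resolvent
makes its support transitive appears in \citet[proof of Lemma 5]{deng2026}.
What we add on the inverse side is the identity \eqref{eq:hessian-loss},
which connects these facts to the learning curve.

\paragraph{Scope.}
None of the results just cited is assumed. Besides Cauchy's estimate, we use
only the standard uniqueness and parameter theorems for ordinary
differential equations \citep{coddington1955}. Namely, let a vector field be
continuous in time and polynomial in the state and parameters. A solution on
a compact time interval is then unique, persists for nearby complex
parameters, and depends on them holomorphically, with joint continuity in
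time and parameters. The further results of \citet{yang2026}, such as those
on query complexity, diverging teachers and finitely many observations, are
not treated here.

\section{Model and the paired input laws}
\label{sec:model}
Write $\langle E,F\rangle=\tr(EF)$ and $\{E,F\}=EF+FE$ on the space
$\sym(d)$ of symmetric matrices. A centered input $x\in\R^d$ with identity
covariance has features $A(x)=(xx^\top-I)/\sqrt2$ and moment operator
$H(E)=\E[A(x)\langle A(x),E\rangle]$. The network outputs
$\langle M,A(x)\rangle$ with $M=WW^\top$. For a teacher $T\succ0$, its
training loss and its loss under Gaussian evaluation are
\[
 L^P=\tfrac12\langle M-T,H(M-T)\rangle,\qquad
 L^G=\tfrac12\langle M-T,M-T\rangle .
\]
Gradient flow of $L^P$ from $W_0=\sqrt c\,I$, with $c>0$, gives
\begin{equation}
 \dot M=-2\{H(M-T),M\},\qquad M(0)=cI. \label{eq:flow}
\end{equation}

Let $q,r\ge3$. The coordinates consist of a set $\cA$ of size $q$ and a set
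$\cC$ of size $2r-1$. The set $\cC$ carries a graph made of two $r$-cycles
with one common vertex, the hub. Throughout, $B$ denotes a symmetric matrix
with entries $b_e$ on the edges and zeros elsewhere; we identify it with its
$\cC$ block when convenient. Let $\pi_1,\pi_2$ be the products of the $b_e$
around the two cycles. Let $P$ be the matrix of an involutive permutation
that exchanges the cycles and fixes $\cA$ and the hub. We fix real matrices
$B_\pm$ of this form such that, for some $w>0$,
\[
 B_-=PB_+P,\qquad |B_-|=|B_+|\ \text{entrywise},\qquad
 (\pi_1,\pi_2)(B_\pm)=(\pm w,\mp w).
\]

The teacher is $T=\diag(T_i)=cI-\diag(g)\succ0$, where the $g_i$ with
$i\in\cA$ are distinct. For $i\in\cA$ put
$\ell_i=\prod_{j\in\cA\setminus\{i\}}(g_i-g_j)^{-1}$. Lagrange interpolation
of $z^k$ at these nodes shows that
\begin{equation}
 \sum_{i\in\cA}\ell_ig_i^k=0\quad(0\le k<q-1),\qquad
 \sum_{i\in\cA}\ell_ig_i^{q-1}=1. \label{eq:bary}
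\end{equation}
The cycle certificate is
\[
 J_r=\tr[\diag(g)(B_+^r-B_-^r)]=-\tr[T(B_+^r-B_-^r)].
\]
Only walks once around a cycle contribute to it. It therefore equals $4w$
times the difference between the sums of $g$ over the two cycles, and is
nonzero for generic $g$. With $\Lambda=\diag(\ell)\oplus0$, define the
self-adjoint operators
\begin{equation}
 K_BE=\tfrac12\langle B,E\rangle\Lambda+\tfrac12\langle\Lambda,E\rangle B
       +\Lambda EB+BE\Lambda,\qquad
 H_\pm=\Id+K_{\varepsilon B_\pm}. \label{eq:K}
\end{equation}

\begin{proposition}[Realization by analytic densities]
For small real $\varepsilon$, the operators $H_\pm$ are the moment operators
of positive analytic densities whose marginals on one or two coordinates are
standard Gaussian.
\end{proposition}
\begin{proof}
We use the densities of \citet{yang2026}. Let
$u(y)=(1-e\cos(\sqrt2y))/2$ and $v(y)=\sqrt e\sin y$, and multiply the
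standard Gaussian density by
\[
 1+\varepsilon\sum_{i\in\cA}\sum_{j<k}
       \ell_i(B_\pm)_{jk}\,u(x_i)v(x_j)v(x_k).
\]
This factor is positive for small $\varepsilon$. For a standard normal $y$,
the variables $u(y)$, $yu(y)$ and $v(y)$ have mean $0$, while $y^2u(y)$ and
$yv(y)$ have mean $1$. Hence marginals on at most two coordinates are
unchanged. Also, if $p$ is a polynomial of degree at most four, the Gaussian
mean of $u(x_i)v(x_j)v(x_k)p(x)$ is the coefficient of $x_i^2x_jx_k$ in $p$.
For $p=\langle A(x),E\rangle^2$, whose own Gaussian mean is
$\langle E,E\rangle$, that coefficient is $2E_{ii}E_{jk}+4E_{ij}E_{ik}$.
Summation shows that $p$ has mean $\langle E,H_\pm E\rangle$ under the new
law.
\end{proof}

From now on the laws enter only through $H_\pm$, so any other realization
is covered as well. For $H=\Id+K_B$, the solution of \eqref{eq:flow} has the
form $M=\diag(a)\oplus N$. Indeed, put $S=\sum_i\ell_ia_i$ and $Q=\tr(BN)$.
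Then $K_B(M-T)=\frac12Q\Lambda+\frac12SB$ by \eqref{eq:bary}, and the flow
becomes
\begin{equation}
 \dot a_i=-4a_i(a_i-T_i)-2\ell_ia_iQ,\qquad
 \dot N=-4N^2+2\{T_\cC,N\}-S\{B,N\}. \label{eq:block}
\end{equation}
With $L_\cA=\frac12\sum_i(a_i-T_i)^2$ and
$L_\cC=\frac12\tr[(N-T_\cC)^2]$, the losses are
\begin{equation}
 L^G=L_\cA+L_\cC,\qquad L^P=L^G+\tfrac12SQ. \label{eq:losses}
\end{equation}

\section{Spectral equivalence with every diagonal matrix fixed}

\begin{theorem}[Equality of the anchored spectral data]
\label{thm:spectral}
Some orthogonal involution $U$ of $\sym(d)$ fixes all diagonal matrices and
satisfies $H_-=UH_+U^*$. Hence
\[
 \langle f(H_+)E,h(H_+)F\rangle=\langle f(H_-)E,h(H_-)F\rangle
\]
for all diagonal $E,F$ and all real functions $f,h$ on the common spectrum.
\end{theorem}
\begin{proof}
Since $P\Lambda P=\Lambda$, the orthogonal involution $\Pi(E)=PEP$ satisfies
$\Pi H_+=H_-\Pi$. Let $\mathcal D$ be the space of diagonal matrices
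supported on $\cC$. It is preserved by $\Pi$, and both $H_\pm$ are the
identity on it by \eqref{eq:K}. Being self-adjoint, all three operators also
preserve $\mathcal D^\perp$. Take $U=\Id$ on $\mathcal D$ and $U=\Pi$ on
$\mathcal D^\perp$. Then $UH_+=H_-U$. Diagonal matrices supported on $\cA$
lie in $\mathcal D^\perp$ and are fixed by $\Pi$, so $U$ fixes every
diagonal $E$. Thus $f(H_-)E=Uf(H_+)E$, which gives the last claim.
\end{proof}

The initial tangent kernel $4c\langle A(x),A(x')\rangle$ has feature-space
operator $4cH_\pm$. Its spectral weights for the diagonal matrices $T$ and
$cI-T$ therefore agree under the two laws.

\section{Cycle order at all training times}

For $\zeta\in\{G,P\}$, let $\Delta^\zeta(t,\varepsilon)$ be the loss
$L^\zeta$ at time $t$ under $H_+$ minus the same loss under $H_-$. Put
\[
 \gamma=\frac{c(-4)^q}{2\,q!},\qquad Z=\frac{c\gamma^rJ_r}{(r-1)!}.
\]

\begin{theorem}[Exact order of the loss contrast]
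\label{thm:cycle}
Fix the construction, $\zeta\in\{G,P\}$ and $0<\beta<8\min_iT_i$.
\begin{enumerate}
\item There are $\varepsilon_0,C_0>0$ such that, for
$|\varepsilon|\le\varepsilon_0$ and all $t\ge0$,
\[
 \Delta^\zeta(t,\varepsilon)
 =\sum_{m\ge0}\varepsilon^{r+2m}\Phi^\zeta_{r+2m}(t)
 =\varepsilon^r\Phi_r^\zeta(t)+\varepsilon^{r+2}R_\zeta(t,\varepsilon),
\]
with $|\Phi_r^\zeta(t)|+|R_\zeta(t,\varepsilon)|\le C_0e^{-\beta t}$.
\item As $t\downarrow0$,
$\Phi_r^\zeta(t)=\overline C^\zeta t^{rq}+O(t^{rq+1})$, where
\[
 \overline C^G=Z\left[\frac1r+\frac{q(q-1)}{(r-1)q+2}\right],\qquad
 \overline C^P=\overline C^G+qZ.
\]
\item Suppose $J_r\ne0$, and fix $0<t_0\le t_1$ with $t_1$ small enough.
There are $c_1,c_2>0$ such that, for all small $\varepsilon>0$ and all
$t\in[t_0,t_1]$, the contrast has the sign of $Z$ and
\[
 c_1\varepsilon^r\le|\Delta^\zeta(t,\varepsilon)|
 \le\sup_{\tau\ge0}|\Delta^\zeta(\tau,\varepsilon)|\le c_2\varepsilon^r.
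\]
\end{enumerate}
\end{theorem}

We allow the edge weights of $B$ in \eqref{eq:K}--\eqref{eq:losses} to be
complex. The pairing $\langle\cdot,\cdot\rangle$ remains bilinear, and
$\|E\|^2=\sum|E_{ij}|^2$. At $B=0$ the solution is $M=\diag(\rho_i)$, where
$\dot\rho_i=-4\rho_i(\rho_i-T_i)$ and $\rho_i(0)=c$. Each $\rho_i$ is
positive and tends to $T_i$.

\begin{lemma}[Decay for complex weights]
\label{lem:decay}
For $B$ in some complex ball about $0$, the solution exists for all $t\ge0$
and is holomorphic in $B$. Both losses are $O(e^{-\beta t})$, uniformly on
that ball.
\end{lemma}
\begin{proof}
The error $E=M-T$ satisfies $\dot E=-2\{T,E\}-4E^2-2\{K_BE,T+E\}$. Since
$\{T,E\}_{ij}=(T_i+T_j)E_{ij}$, there is a constant $C_1$ such that
\[
 \frac{d}{dt}\|E\|^2\le
 \Bigl(-8\min_iT_i+C_1(\|E\|+\|B\|)\Bigr)\|E\|^2
 \qquad\text{for }\|B\|\le1.
\]
Choose $\eta\in(0,1)$ so that the right side is at most $-\beta\|E\|^2$
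whenever $\|E\|,\|B\|\le\eta$. At $B=0$ there is a time $t_*$ with
$\|E(t_*)\|<\eta$. By continuous dependence, the solutions for $B$ in a
small ball are uniformly bounded on $[0,t_*]$ and also satisfy
$\|E(t_*)\|<\eta$. From then on the norm cannot increase, and
$\|E(t)\|^2\le\eta^2e^{-\beta(t-t_*)}$. Both losses are quadratic in $E$.
\end{proof}

Call a function $f(B)$, holomorphic near $0$, \emph{invariant} if
$f(\Sigma B\Sigma)=f(B)$ for all diagonal sign matrices $\Sigma$. By
uniqueness, this substitution changes the solution $(a,N)$ of
\eqref{eq:block} into $(a,\Sigma N\Sigma)$. Thus $a_i$, $S$, $Q$, $L_\cA$,
$L_\cC$ and both losses are invariant at every time.

\begin{lemma}[Parity]
\label{lem:parity}
Each monomial in the Taylor series of an invariant function $f$ is the
square of a monomial times one of $1,\pi_1,\pi_2,\pi_1\pi_2$. Consequently
$f(\varepsilon B_+)-f(\varepsilon B_-)$ contains only the powers
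$\varepsilon^{r+2m}$ with $m\ge0$. Its $\varepsilon^r$ coefficient, denoted
by $\delta f$, depends only on the coefficients of $\pi_1$ and $\pi_2$
in $f$.
\end{lemma}
\begin{proof}
A sign change at a vertex other than the hub shows that its two edges have
exponents of equal parity. The parity is therefore constant along each
cycle. Squares and $\pi_1\pi_2$ have the same values at $B_+$ and $B_-$, so
only squares times $\pi_1$ or $\pi_2$ contribute to the difference.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cycle}(1)]
By Lemma~\ref{lem:decay}, $\Delta^\zeta(t,\cdot)$ is holomorphic and bounded
by $C_2e^{-\beta t}$ on a disc $|\varepsilon|\le2\varepsilon_0$ that does
not depend on $t$. Cauchy's estimate bounds its $k$th Taylor coefficient by
$C_2(2\varepsilon_0)^{-k}e^{-\beta t}$. By Lemma~\ref{lem:parity}, only
$k=r+2m$ occurs. Summing the geometric series over $m\ge1$ bounds $R_\zeta$.
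\end{proof}

\subsection{The initial-time coefficient}
\label{sec:coefficient}

We must compute $\Phi_r^\zeta=\delta L^\zeta$. The operation $\delta$
commutes with time derivatives. Since the differences in
Lemma~\ref{lem:parity} are $O(\varepsilon^r)$, it also obeys the product and
chain rules, with undifferentiated factors evaluated at $B=0$. Write
$S_0=\sum_i\ell_i\rho_i$ for the value of $S$ at $B=0$. Below, $t$ is small
and $0\le\tau\le t$. Implied constants are independent of $t$, $\tau$ and
the complex variable in use.

\begin{proof}[Proof of Theorem~\ref{thm:cycle}(2) and (3)]
\emph{The scalar drive.}
Let $\rho(\tau,z)$ solve $\dot\rho=-4\rho(\rho-c+z)$ with $\rho(0,z)=c$, so
that $\rho_i=\rho(\cdot,g_i)$. Its reciprocal solves a linear equation and
equals
\[
 c^{-1}e^{4(z-c)\tau}+4\int_0^\tau e^{4(z-c)\tau'}\,d\tau'.
\]
Hence $\rho$ is holomorphic and bounded on the disc $|z|\le1/t$, where
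\begin{equation}
 \rho(\tau,z)=ce^{-4z\tau}+O(t). \label{eq:rho}
\end{equation}
If $f$ is holomorphic and $O(t^k)$ on this disc, its $n$th Taylor
coefficient is $O(t^{k+n})$, uniformly in $n$. Then \eqref{eq:bary} gives
\begin{equation}
 \sum_i\ell_if(g_i)=O(t^{k+q-1}). \label{eq:annihilate}
\end{equation}
Applying \eqref{eq:bary} to the exponential in \eqref{eq:rho}, and
\eqref{eq:annihilate} to the error, we get
\begin{equation}
 S_0(t)=\frac{c(-4t)^{q-1}}{(q-1)!}+O(t^q)
       =-\frac{q\gamma}{2}t^{q-1}+O(t^q). \label{eq:S0}
\end{equation}

\emph{Removing the feedback.}
Consider Taylor series in the edge weights modulo all squares $b_e^2$ and
all monomials of degree above $r$. By Lemma~\ref{lem:parity}, $(S-S_0)B$
vanishes in this finite-dimensional quotient. Replacing $S$ by $S_0$ in the
equation for $N$ therefore leaves the equation, and hence its solution,
unchanged in the quotient. In particular, the coefficients of $\pi_1$ and
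$\pi_2$ in $Q$ and $L_\cC$ are unchanged, and both functions remain
invariant. So we may compute $\delta Q$ and $\delta L_\cC$ from
\[
 \dot N=-4N^2+2\{T_\cC,N\}-\varepsilon S_0\{B_\pm,N\},\qquad N(0)=cI.
\]

\emph{The interaction block.}
Put $\theta(\tau)=-2\int_0^\tau S_0=\gamma\tau^q+O(\tau^{q+1})$ and
$V(\tau)=e^{\varepsilon\theta(\tau)B_\pm/2}$. The substitution $N=VYV$ gives
\[
 \dot Y=-4YV^2Y+2V^{-1}T_\cC VY+2YVT_\cC V^{-1},\qquad Y(0)=cI.
\]
On the large disc $|\varepsilon|\le t^{-q}$, both $V(\tau)$ and its inverse
are $O(1)$. For small $t$, the solution $Y$ thus exists on $[0,t]$, is
holomorphic on this disc, and equals $cI+O(t)$. Inserting this in the
equation yields
\[
 Y(t)=cI+\int_0^t\bigl(-4c^2V^2+2cV^{-1}T_\cC V+2cVT_\cC V^{-1}\bigr)d\tau
       +O(t^2).
\]
The trace of a function of $B_\pm$ is the same for both signs, because
$B_+$ and $B_-$ are conjugate. Write $\equiv$ for equality up to terms
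common to both signs. Since all $V(\tau)$ commute with each other and with
$B_\pm$, the two approximations to $Y$ give, respectively,
\begin{align*}
 L_\cC(t)&\equiv-c\tr\bigl(T_\cC e^{\varepsilon\theta(t)B_\pm}\bigr)+O(t),\\
 \varepsilon^{-1}Q(t)=\tr\bigl(B_\pm V(t)^2Y(t)\bigr)
 &\equiv4ct\tr\bigl(T_\cC B_\pm e^{\varepsilon\theta(t)B_\pm}\bigr)+O(t^2).
\end{align*}
Subtract the two signs, and take the coefficient of $\varepsilon^r$ in the
first line and of $\varepsilon^{r-1}$ in the second. By Cauchy's estimate,
the errors gain factors $t^{rq}$ and $t^{(r-1)q}$. Using
$\tr[T_\cC(B_+^r-B_-^r)]=-J_r$, we find
\begin{equation}
 \delta L_\cC=\frac Zr\,t^{rq}+O(t^{rq+1}),\qquad
 \delta Q=-\frac{4Z}{\gamma}\,t^{(r-1)q+1}+O(t^{(r-1)q+2}).
 \label{eq:interaction}
\end{equation}

\emph{The auxiliary block.}
Return to \eqref{eq:block}, and apply $\delta$ to
$\frac d{dt}\log a_i=-4(a_i-T_i)-2\ell_iQ$. The function
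$y_i=\delta a_i/\rho_i$ satisfies $\dot y_i=-4\rho_iy_i-2\ell_i\delta Q$ and
$y_i(0)=0$. Since $\rho_i(t)-T_i=g_i\exp(-4\int_0^t\rho_i)$, it follows that
\[
 \delta L_\cA=\sum_i(\rho_i-T_i)\rho_iy_i
 =-2\int_0^t\delta Q(\tau)\sum_i\ell_i\kappa_{t,\tau}(g_i)\,d\tau,
\]
where, by \eqref{eq:rho}, on the disc $|z|\le1/t$,
\[
 \kappa_{t,\tau}(z):=z\rho(t,z)
 \exp\Bigl(-4\int_0^t\rho(\cdot,z)-4\int_\tau^t\rho(\cdot,z)\Bigr)
 =cze^{-4zt}+O(1).
\]
By \eqref{eq:bary} and \eqref{eq:annihilate},
\[
 \sum_i\ell_i\kappa_{t,\tau}(g_i)=\frac{c(-4t)^{q-2}}{(q-2)!}+O(t^{q-1})
 =\frac{q(q-1)\gamma}{8}t^{q-2}+O(t^{q-1}).
\]
Integrating against \eqref{eq:interaction} gives
\[
 \delta L_\cA=\frac{q(q-1)Z}{(r-1)q+2}\,t^{rq}+O(t^{rq+1}).
\]

Finally, $Q$ vanishes at $B=0$, so \eqref{eq:S0} and \eqref{eq:interaction}
give
$\delta(\frac12SQ)=\frac12S_0\,\delta Q=qZt^{rq}+O(t^{rq+1})$. Adding the
terms in \eqref{eq:losses} proves (2). If $J_r\ne0$, then (2) shows that the
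continuous function $\Phi_r^\zeta$ has the sign of $Z$ on some interval
$(0,t_1]$. It is bounded away from zero on $[t_0,t_1]$, so (3) follows
from (1).
\end{proof}

\section{What the Gaussian loss curve determines}

Now let $H=\Id$, $T=\diag(t_1,\ldots,t_d)\succ0$ and $M(0)=M_0\succ0$. In
this section, time is denoted by $s$ and $t=(t_1,\ldots,t_d)$. Put
$C=M_0^{-1}-T^{-1}$ and $D=e^{-2Ts}$. The flow $\dot M=-4M^2+2\{T,M\}$ is
linear in the variable $M^{-1}-T^{-1}$, with solution
\begin{equation}
 M(s)^{-1}=T^{-1}+DCD=DM_0^{-1}D+T^{-1}(I-D^2)\succ0. \label{eq:riccati}
\end{equation}
The loss $L_C(s)=\frac12\|M(s)-T\|^2$ is therefore real analytic for
$s\ge0$.

\begin{theorem}[Identification of the initial predictor]
\label{thm:inverse}
Let $t_1,\ldots,t_d$ be linearly independent over $\mathbb Q$. For any
initial states $M_0,\widetilde M_0\succ0$, the following are equivalent:
\begin{enumerate}
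\item $L_C(s)=L_{\widetilde C}(s)$ for all large $s$;
\item $\widetilde C=\Sigma C\Sigma$ for some diagonal sign matrix $\Sigma$;
\item $\widetilde M_0=\Sigma M_0\Sigma$ for some diagonal sign matrix
$\Sigma$.
\end{enumerate}
\end{theorem}

For $x\in\R^d$ near $0$, put $X=\diag(x)$ and
\[
 F(x)=-\log\det(I+CX)=\sum_{\nu\in\mathbb N^d}f_\nu x^\nu,\qquad
 R(x)=(I+CX)^{-1}C=C-CXC+\cdots.
\]
The matrix $R$ is symmetric, has rational entries, and satisfies $R(0)=C$.
Differentiating the determinant gives $\partial_iF=-R_{ii}$. Differentiating
the inverse then gives
\begin{equation}
 \partial_kR_{ij}=-R_{ik}R_{kj},\qquad \partial_i\partial_jF=R_{ij}^2.
 \label{eq:derivatives}
\end{equation}

\begin{lemma}[The loss as a weighted Hessian]
For large $s$ and $x_i=t_ie^{-4t_is}$,
\begin{equation}
 2L_C(s)=\sum_{i,j}t_it_j\,x_ix_j\,\partial_i\partial_jF(x)
        =\sum_{|\nu|\ge2}m_\nu f_\nu\,e^{-4(\nu\cdot t)s}.
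 \label{eq:hessian-loss}
\end{equation}
The series converges absolutely, and the numbers $m_\nu$ are positive and
independent of $C$.
\end{lemma}
\begin{proof}
Here $X=DTD$. Since $(I+CX)R=C$,
\[
 (T^{-1}+DCD)(T-TDRDT)=I+D(C-R-CXR)DT=I.
\]
Thus $T-M(s)=TDRDT$, whose squared norm is
$\sum_{i,j}t_it_jx_ix_jR_{ij}^2$. The first equality follows from
\eqref{eq:derivatives}. Termwise differentiation gives the second, with
\[
 m_\nu=t^\nu\Bigl(\sum_it_i^2\nu_i(\nu_i-1)
                 +\sum_{i\ne j}t_it_j\nu_i\nu_j\Bigr).
\]
This is zero for $|\nu|\le1$ and positive for $|\nu|\ge2$.
\end{proof}

We also use the uniqueness of exponential expansions. Suppose that
$\sum_\lambda c_\lambda e^{-\lambda s}$ has finitely many rates below any
bound, and converges absolutely to zero for large $s$. Then all $c_\lambda$
vanish. Otherwise, multiply by $e^{\lambda s}$ for the least $\lambda$ with
$c_\lambda\ne0$; dominated convergence as $s\to\infty$ gives $c_\lambda=0$.

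\begin{proof}[Proof of Theorem~\ref{thm:inverse}]
Sign matrices commute with $T$ and $D$. Hence (2) and (3) are equivalent,
and they imply (1) by \eqref{eq:riccati}.

Assume (1). The rates in \eqref{eq:hessian-loss} are distinct, so
$f_\nu=\widetilde f_\nu$ for $|\nu|\ge2$. Thus $F$ and $\widetilde F$ have
the same Hessian, and $\widetilde R_{ij}^2=R_{ij}^2$ in the field $\R(x)$.
It follows that $\widetilde R_{ij}=\sigma_{ij}R_{ij}$ for constants
$\sigma_{ij}=\sigma_{ji}\in\{\pm1\}$.

Write $i\sim j$ if $R_{ij}$ is not identically zero. If $i\sim k$ and
$k\sim j$, then $\partial_kR_{ij}=-R_{ik}R_{kj}\ne0$. So $i\sim j$, and the
same identity for $\widetilde R$ gives
$\sigma_{ij}=\sigma_{ik}\sigma_{kj}$. In particular, $\sim$ is an
equivalence relation on the indices of the nonzero rows of $R$. Choose one
index $k$ in each class and set $\Sigma_{ii}=\sigma_{ik}$ on that class. Set
$\Sigma_{ii}=1$ on the zero rows. Then $\widetilde R=\Sigma R\Sigma$, and
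evaluation at $x=0$ gives (2).
\end{proof}

\subsection{Recovering an unknown teacher}

\begin{theorem}[Identification of the teacher and the initial predictor]
\label{thm:blind}
Consider pairs $T,M_0\succ0$, of any dimension, such that $T$ has rationally
independent eigenvalues and every $C_{ii}$ is nonzero in an eigenbasis of
$T$. The loss curves of two such pairs agree on a nonempty open interval
exactly when the pairs have equal dimension and are simultaneously
orthogonally conjugate. For fixed $T$, the condition on $C$ holds on an open
dense subset of full measure in $\{C:T^{-1}+C\succ0\}$.
\end{theorem}
\begin{proof}
Orthogonal conjugation preserves the flow and the loss, and the condition on
$C$ removes finitely many hyperplanes. It remains to consider two curves
that agree on an interval, and hence everywhere by analyticity. Diagonalize
both teachers.

On the $i$th coordinate axis, $F=-\log(1+C_{ii}x_i)$, so $f_{2e_i}$ and
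$f_{3e_i}$ are nonzero. The corresponding rates in \eqref{eq:hessian-loss}
must occur in the other expansion too. Thus $2t_i=\mu\cdot\widetilde t$ and
$3t_i=\nu\cdot\widetilde t$ for some nonnegative integer vectors $\mu,\nu$.
Independence forces $3\mu=2\nu$, so $\mu$ has even entries. Therefore each
$t_i$ is a sum of entries of $\widetilde t$, with repetitions allowed.
Symmetrically, each $\widetilde t_j$ is a sum of entries of $t$.

If the sum for $t_i$ had two or more terms, substitution would write $t_i$
as a sum of two or more entries of $t$, contrary to independence. Hence each
$t_i$ is an entry of $\widetilde t$, and conversely. Both spectra are
simple, so the dimensions agree and the teachers coincide after a
permutation. Theorem~\ref{thm:inverse} now supplies the conjugation.
\end{proof}

\section{Discussion}
Each half becomes shorter when the loss is viewed as the restriction of an
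analytic function of several variables. In the forward problem the variables
are the edge weights. A bound at complex weights controls all coupling
derivatives together, and gives the explicit range $\beta<8\min_iT_i$ for
the decay rate. As in \citet{yang2026}, the constants depend on the fixed
construction.

In the inverse problem the variables are the exponentials
$x_i=t_ie^{-4t_is}$. The identity \eqref{eq:hessian-loss} holds for every
positive teacher. For a known teacher, rational independence serves only to
separate its rates. The argument uses exact observations and gives no
stability bound under noise.

\begingroup
\small
\begin{thebibliography}{9}
\bibitem[Al~Ahmadieh and Vinzant(2021)]{alahmadieh2021}
A.~Al~Ahmadieh and C.~Vinzant.
Characterizing principal minors of symmetric matrices via determinantal
multiaffine polynomials. arXiv:2105.13444, 2021.

\bibitem[Coddington and Levinson(1955)]{coddington1955}
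E.~A. Coddington and N.~Levinson.
\emph{Theory of Ordinary Differential Equations}. McGraw-Hill, 1955.

\bibitem[Deng and Zhang(2026)]{deng2026}
Q.~Deng and C.~Zhang.
Hurwitz stability and real principal-minor detectors for symmetric binary
matrices. arXiv:2611.25715, 2026.

\bibitem[Engel and Schneider(1980)]{engel1980}
G.~M. Engel and H.~Schneider.
Matrices diagonally similar to a symmetric matrix.
\emph{Linear Algebra and its Applications}, 29:131--138, 1980.

\bibitem[Yang(2026)]{yang2026}
D.~Yang.
Spectral indistinguishability and learning-curve identifiability in
quadratic networks. arXiv:2610.20678, 2026.

\bibitem[Ye and Du(2021)]{ye2021}
T.~Ye and S.~S. Du.
Global convergence of gradient descent for asymmetric low-rank matrix
factorization. arXiv:2106.14289, 2021.

\bibitem[Zaslavsky(1982)]{zaslavsky1982}
T.~Zaslavsky.
Signed graphs. \emph{Discrete Applied Mathematics}, 4:47--74, 1982.
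\end{thebibliography}
\endgroup
\end{document}
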